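# Reachable Simulations of Rectangular Automata: Interval Resets Make Dimension Two Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-dimensional rectangular hybrid automata are the standard example of infinite systems with finite similarity quotients. Ganty, Manini and Ranzato cite them as a motivation for computing the reachable principals and blocks of simulation. We ask whether these objects can in fact be computed for such automata. Under the usual definition, where a jump may reset a variable to any value of an interval, the answer is no. An automaton with three locations already has infinitely many reachable blocks, so the finiteness theorem fails in the form stated by Henzinger, Majumdar and Raskin. Moreover, with strict guards allowed, time-abstract simulation and the reachability of a given principal or block are undecidable. This holds even if both rates lie in $[1,2]$ everywhere, invariants are bounded and locations are observable. It also holds without interval resets for two clocks and one drifting clock. In dimension two with positive rates, bounded invariants and constant resets, finiteness does hold, and the reachable principals and blocks are computable exactly.

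**Keywords:** Simulation, Reachable Simulation Problem, Rectangular Hybrid Automaton, Undecidability.

## 1 Introduction

Given a transition system, the *reachable simulation problem* of Ganty, Manini and Ranzato [1] asks for the principals of the simulation preorder, and the blocks of the simulation partition, that contain a reachable state. They prove that reachability of blocks is undecidable for counter machines, and they design a symbolic algorithm aimed at infinite systems.

To explain why simulation is preferable to bisimulation on such systems, they point to two-dimensional (2D) rectangular automata. Bisimilarity may have infinite index on this class [3], while similarity is reported always to have finite index [2]. Reachability is decidable there too [5]. One therefore expects the reachable simulation problem to be solvable for 2D rectangular automata.

We show that it is not. The obstacle is the nondeterministic reset of one variable while the other keeps its value. Such resets preserve the decidability of reachability. In a simulation game, however, they let a player guess a multiple of the retained value and have the guess checked on a side branch.

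**Contributions.** All our automata have positive rates and bounded invariants, and simulation is time-abstract. In Section 3 we give, for every flow rectangle other than a single point, a 2D automaton with three locations and infinitely many reachable blocks. This is a counterexample to the first assertion of [6, Theorem 2C].

Section 4 contains the main result. The simulation preorder, simulation equivalence, and the reachability of a given principal or block are all undecidable for 2D automata with interval resets and flow $[1,2]^2$ in every location. The same reduction works in dimension three with constant resets only. It uses strict guards, and it works even when locations are observable.

In Section 5 we give a syntactic restriction on resets under which, in dimension two, the partition is finite and its reachable part is exactly computable. The resulting picture for the reachable simulation problem is as follows.

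| | constant resets | interval resets |
|---|---|---|
| dimension 2 | solvable | undecidable |
| dimension 3 | undecidable | undecidable |

**Applications.** No procedure that outputs finitely many principals, such as the symbolic algorithm of [1], can solve the instance of Section 3. The fixpoint iteration for the negation-free $\mu$-calculus, which [6, Section 2.4] states to be a decision procedure for 2D rectangular automata, diverges on that instance. Section 4 shows that changing the data structure cannot make simulation checking decidable. Section 5 gives an edge-by-edge test that guarantees a finite quotient.

**Related Work.** Finiteness of similarity in dimension two goes back to Henzinger, Henzinger and Kopke [2]. We refute it as formulated by Henzinger, Majumdar and Raskin [6], who attribute it to [2] and whose definition allows update constraints $x'\sim k$ for any comparison $\sim$. We make no claim about which resets the proof in [2] was meant to cover. For constant resets the finiteness result is theirs, although we include a short proof. Henzinger and Kopke [4] showed that similarity can have infinite index in dimension three. We know of no earlier undecidability result for time-abstract simulation of rectangular automata in the sense of [6], which are the initialized ones of [5].

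The reachable simulation problem is the analogue of the bisimulation problem solved by Lee and Yannakakis [9]. The undecidability in [1, Theorem 3.5] is inherited from the reachability problem of the underlying systems. Ours occurs in a class where reachability is decidable.

Our reduction borrows three ideas: comparing two nearly identical copies of an inexact machine (Jančar [7]), letting the defending player force a choice (Jančar and Srba [8]), and encoding counters as prime exponents (Minsky [10]). The zones of Section 5 track the slowest and fastest evolution of each variable, as in [5].

## 2 Background

**Simulation.** Let $G=(\Sigma,I,\to)$ be a transition system with initial states $I$. We write $\mathsf{pre}(X)$ for the set of states with a successor in $X$, and $\mathsf{post}^*(I)$ for the set of reachable states. Each state carries an *observation*, and the initial preorder $R_i$ relates states with equal observations.

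A *simulation* is a relation $R\subseteq R_i$ such that $(s,t)\in R$ and $s\to s'$ imply $t\to t'$ for some $t'$ with $(s',t')\in R$. The greatest simulation is a preorder $R_{\rm sim}$, also written $\preceq$. The *principal* of $s$ is $R_{\rm sim}(s)=\{t\mid s\preceq t\}$, and its *block* is $P_{\rm sim}(s)=\{t\mid s\preceq t\preceq s\}$. The sets that are upward closed for $\preceq$ include the observation classes and are closed under $\cap$ and $\mathsf{pre}$.

In the *simulation game* from $(s,t)$, Spoiler takes a transition from $s$. Duplicator answers with a transition from $t$ to a state with the same observation as Spoiler's new state, and play continues from the new pair. We have $s\preceq t$ iff Duplicator has a strategy to answer forever.

**Rectangular Automata.** A *rectangular automaton* has finitely many real variables, locations and edges. Its *dimension* is the number of variables.

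- Each location $\ell$ has an *invariant* $\mathrm{Inv}(\ell)$, which is a product of bounded intervals with integer endpoints. It also has a *flow* $\prod_i[a_i,b_i]$, with integers $0<a_i\le b_i$, and an observation $\mathrm{obs}(\ell)$.
- Each edge has a *guard*, which is a conjunction of strict or non-strict comparisons of variables with integers. It *resets* some variables, each to an interval with integer endpoints. A variable that is not reset has the same rate interval at both ends of the edge.

A reset is *constant* if its interval is a single point. The automaton is *transparent* if $\mathrm{obs}(\ell)=\ell$ for all $\ell$.

A state is a pair $(\ell,p)$ with $p\in\mathrm{Inv}(\ell)$, and its observation is $\mathrm{obs}(\ell)$. There are two kinds of transitions between states. A *delay* leads from $(\ell,p)$ to $(\ell,p+tf)$, where $t\ge0$ and $f$ lies in the flow of $\ell$. A *jump* follows an edge whose guard holds, gives each reset variable a value in its interval, and keeps the other values. We take $I$ to be a finite set of states with integer coordinates.

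For transparent automata this is the semantics of [6], except that [6] also counts points outside the invariants as states. In our transparent constructions the invariants are closed and no jump leaves them, so this difference is immaterial.

In Sections 3 and 4, every edge joins locations with different observations. Hence Duplicator must answer a delay with a delay, and a jump with a jump.

## 3 The Reachable Simulation Problem for Rectangular Automata

Any effective description of the reachable blocks and principals should allow us to answer the following questions.

**Problem 3.1.**
GIVEN: A rectangular automaton, its initial states $I$, and a state $s$ with integer coordinates.
DECIDE: (a) Is $P_{\rm sim}(s)\cap\mathsf{post}^*(I)\neq\varnothing$? (b) Is $R_{\rm sim}(s)\cap\mathsf{post}^*(I)\neq\varnothing$?

Two notions of reachable principal are considered in [1]. Question (b) corresponds to the first. The second asks that $R_{\rm sim}(s)$ be the principal of a reachable state, which is equivalent to (a).

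We first show that these objects need not be finite in number.

**Theorem 3.2.** *Let $F=[a_1,b_1]\times[a_2,b_2]$ be a flow that is not a single point. There is a transparent 2D automaton with interval resets and three locations, all with flow $F$, that has infinitely many reachable blocks. It therefore has infinitely many reachable principals in both senses.*

*Proof.* The locations are $p,q,o$, each with invariant $[0,b_1]\times[0,b_2]$. The initial state is $(q,0,0)$, and the edges are
$$p\xrightarrow{\ x\le a_1,\ y=b_2\ }o,\qquad q\xrightarrow{\ x=b_1,\ y\le a_2\ }o,\qquad p\xrightarrow{\ x:\in[0,b_1]\ }q,\qquad q\xrightarrow{\ y:\in[0,b_2]\ }p .$$

Write $[\ell]$ for the set of states at location $\ell$. While $y$ grows to $b_2$, the least possible increase of $x$ is $a_1(b_2-y)/b_2$. This fact and its mirror image give
$$X:=[p]\cap\mathsf{pre}([p]\cap\mathsf{pre}([o]))=\{(p,x,y)\mid x/a_1\le y/b_2\},$$
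$$Y:=[q]\cap\mathsf{pre}([q]\cap\mathsf{pre}([o]))=\{(q,x,y)\mid y/a_2\le x/b_1\}.$$

Put $X_0=X$, $Y_k=Y\cap\mathsf{pre}(X_k)$ and $X_{k+1}=X\cap\mathsf{pre}(Y_k)$. All these sets are upward closed. With $\rho=a_1a_2/(b_1b_2)<1$, we claim that
$$X_k=\{(p,x,y)\mid x/a_1\le y/b_2\le\rho^k\}.$$
This holds for $k=0$. If it holds for $k$, the projection of $X_k$ on $x$ is $[0,a_1\rho^k]$, so $Y_k=Y\cap\{x\le a_1\rho^k\}$. The projection of $Y_k$ on $y$ is then $[0,b_2\rho^{k+1}]$, which gives the claim for $k+1$.

Each state $s_k=(p,0,b_2\rho^k)$ is a successor of the initial state. For $j>k$ we have $s_j\in X_j$ and $s_k\notin X_j$. So the states $s_k$ lie in distinct blocks. ∎

**Example 3.3.** For $F=[1,2]^2$, the edge from $p$ to $o$ can be taken after a delay iff $y\ge2x$. The edge from $q$ to $o$ can be taken after a delay iff $x\ge2y$. A run that alternates between $p$ and $q$ while keeping these options open must at least double the retained value at each reset. It can do so for longer when it starts nearer to $0$. The same computation shows that the greatest fixpoint iteration of
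$$Z\mapsto\bigl(X\cap\mathsf{pre}([q]\cap Z)\bigr)\cup\bigl(Y\cap\mathsf{pre}([p]\cap Z)\bigr)$$
never stabilizes, since its $(2k+1)$-th iterate meets $[p]$ in $X_k$.

## 4 Undecidability

We treat two classes of automata together. In each class all locations have the same flow, and we fix three constants $A,B,\kappa$.

- **Class 2D** has variables $x,y$, flow $[1,2]^2$, and interval resets. We put $A=2$, $B=3/2$ and $\kappa=1/2$.
- **Class 3D** has variables $x,y,z$, flow $\{1\}\times\{1\}\times[1,3]$, and constant resets only. We put $A=2$, $B=3$ and $\kappa=1$.

In both cases $A$ and $B$ exceed $1$ and are multiplicatively independent.

### 4.1 Scaling Games

A *scaling game* is a finite directed graph without self-loops, with a start node $n_0$. Each node is of one of four types:

- an *existential* node, with any number of successors;
- a *universal* node, with two distinct successors;
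- an *$r$-node*, where $r\in\{A,B\}$, with one successor;
- a *goal*, with no successor.

Let $\mathrm{Win}$ be the least set of pairs $(n,\theta)$, with $\theta>0$, closed under these rules:

- $(n,1)\in\mathrm{Win}$ if $n$ is a goal;
- $(n,\theta)\in\mathrm{Win}$ if $n$ is existential and $(n',\theta)\in\mathrm{Win}$ for some successor $n'$;
- $(n,\theta)\in\mathrm{Win}$ if $n$ is universal and $(n',\theta)\in\mathrm{Win}$ for both successors $n'$;
- $(n,\theta)\in\mathrm{Win}$ if $n$ is an $r$-node with successor $n'$ and $(n',r\theta)\in\mathrm{Win}$.

By induction, $(n,\theta)\in\mathrm{Win}$ implies $\theta=A^{-i}B^{-j}$ for some $i,j\in\mathbb N$. In particular $\theta\le1$. The game is *winnable* if $(n_0,\theta)\in\mathrm{Win}$ for some $\theta$.

The value $\theta$ can only grow during a play. We compensate for this by storing a supply of fuel in the initial value.

**Lemma 4.1.** *It is undecidable whether a scaling game is winnable.*

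*Proof.* Let $M$ be a two-counter machine whose transitions are increments, decrements and zero tests. Whether $M$ can halt from counters $(0,0)$ is undecidable [10]. We may assume that every halting run begins by testing both counters for zero.

Represent the counters by the exponents of $2$ and $3$ in an integer $N\ge1$. Replace each transition on the counter with prime $\pi$ by the following rules on $N$, where $k$ ranges over $\mathbb N$:

| transition | rules |
|---|---|
| increment | $7k\mapsto\pi k$ |
| decrement | $7\pi k\mapsto k$ |
| zero test | $7\pi k+7i\mapsto\pi k+i$, for each $0<i<\pi$ |

A rule for a transition applies to $N\ge1$ iff the transition is enabled and $7$ divides $N$. It updates the counters correctly and removes one factor $7$. The two initial tests reject $N=0$ and force both counters to be zero. Hence $M$ can halt iff, for some $N\in\mathbb N$, the rules lead from the initial control state and $N$ to a halting state. For a halting run of length $m$, take $N=7^m$.

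Every rule has the form $ek+f\mapsto e'k+f'$ with $e\ge2e'$ and $f\ge2f'$.

Let $\alpha=A^2B$ and $\beta=AB^2$. These numbers are multiplicatively independent. For $\gamma\in\{\alpha,\beta\}$, let $\bar\gamma$ be the other one. If $e\ge2e'\ge0$, then $\alpha^e\beta^{-e'}=A^{2e-e'}B^{e-2e'}$ has nonnegative exponents, and the same holds for $\beta^e\alpha^{-e'}$. So a chain of $A$-nodes and $B$-nodes can multiply by $\gamma^e\bar\gamma^{-e'}$.

Let $T_\gamma$ be an existential node that either moves to a goal, or multiplies by $\gamma$ and returns to $T_\gamma$. Then $(T_\gamma,\theta)\in\mathrm{Win}$ iff $\theta=\gamma^{-N}$ for some $N\in\mathbb N$.

For each control state $q$ and each $\gamma$, create an existential node $\langle q,\gamma\rangle$. If $q$ is halting, give it the successor $T_\gamma$. For each rule $ek+f\mapsto e'k+f'$ from $q$ to $q'$, give it a branch that does the following:

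1. It multiplies by $\gamma^f\bar\gamma^{-f'}$.
2. It multiplies by $\gamma^e\bar\gamma^{-e'}$ any number $k$ of times, using a loop through an existential node.
3. It enters a universal node with successors $T_{\bar\gamma}$ and $\langle q',\bar\gamma\rangle$.

Starting from $\gamma^{-N}$, the universal node is reached with value $\gamma^{ek+f-N}\bar\gamma^{-(e'k+f')}$. By independence, this value is winning at $T_{\bar\gamma}$ iff $N=ek+f$. Since $\mathrm{Win}$ is a least fixpoint, $(\langle q,\gamma\rangle,\gamma^{-N})\in\mathrm{Win}$ iff finitely many rule applications lead from $(q,N)$ to a halting state.

Finally, let $n_0$ be universal, with successors $T_\alpha$ and $\langle q_0,\alpha\rangle$, where $q_0$ is the initial control state. The game is winnable iff $M$ can halt. ∎

### 4.2 Multipliers and Inverters

A *rest location of side $x$* has the invariant in which $-1\le x\le1$ and all other variables equal $0$. Side $y$ is symmetric. Only the zero delay is possible in a rest location $n$. We write $n[\delta]$ for its state in which the distinguished variable has *value* $\delta$.

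By convention, every edge into a rest location resets the other variables to $0$. Unless stated otherwise, the remaining locations confine each variable to $[-20,20]$. A *sink* is a location with no outgoing edges.

The gadgets below lead from a rest location $n$ of side $x$ to a rest location $n'$ of side $y$. Exchanging $x$ and $y$ gives the gadgets for the opposite direction. Their other locations are fresh, and $o$ is a sink.

In class 2D, the *$r$-multiplier* for $r\in\{2,3/2\}$ is
$$n\xrightarrow{\ y:\in[-3,1]\ }g,\qquad g\xrightarrow{\ y<3\ }t\xrightarrow{\ y=3,\ x\le2\ }o,$$
$$g\xrightarrow{\ x<2;\ \ x:=0\text{ if }r=2\ }h\xrightarrow{\ x=2\ }n'.$$

In class 3D, the *$r$-multiplier* for $r\in\{2,3\}$ is
$$n\longrightarrow w\xrightarrow{\ y=3\ }g,\qquad g\xrightarrow{\ z<12\ }t\xrightarrow{\ z=12,\ x\le5\ }o,$$
$$g\xrightarrow{\ z<10;\ \ x:=3\text{ if }r=3\ }h\xrightarrow{\ z=10,\ x<11;\ \ y:=-4\ }h'\xrightarrow{\ x=11\ }n'.$$

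In both classes, the *inverter* is
$$n\xrightarrow{\ y:=-2\kappa\ }h\xrightarrow{\ x=2\ }n'.$$

In a multiplier, $g\to t\to o$ is the *test branch*, and the other branch from $g$ is the *exit branch*. A state at $g$ *passes the test* if it has a run to $o$ along the test branch.

**Lemma 4.2.** *Consider an $r$-multiplier and a value $\delta\in[-1,1]$.*

1. *If a run from $n[\delta]$ enters $g$ in a state that passes the test, then every continuation that completes the exit branch arrives at $n'$ with value at least $r\delta$.*
2. *There is an* ideal *run from $n[\delta]$ to $g$ with two ideal continuations. One completes the test branch. The other follows the exit branch up to its last edge and, if $|r\delta|\le1$, takes that edge to $n'[r\delta]$.*
3. *The ideal runs make one delay in each of $w,t,h,h'$ that they visit, and no other delay. No run from $n$ can cross one of these locations without a delay.*

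*Moreover, for $0<\delta\le1$, the least value that the inverter can produce from $n[\delta]$ is $-\kappa\delta$.*

*Proof.* In class 2D, the run enters $g$ at a point $(\delta,\eta)$. During a delay, each variable grows by at least half as much as the other. Passing the test therefore requires $\delta+(3-\eta)/2\le2$, that is, $\eta\ge2\delta-1$.

- If $r=3/2$, then $x$ grows from $\delta$ to $2$. The exit value is at least $\eta+(2-\delta)/2\ge3\delta/2$.
- If $r=2$, then $x$ grows from $0$ to $2$ after its reset. The exit value is at least $\eta+1\ge2\delta$.

The ideal runs choose $\eta=2\delta-1$, rates $(1,2)$ in $t$, and rates $(2,1)$ in $h$. They attain equality throughout.

In class 3D, the run enters $g$ at $(\delta+3,3,\zeta)$ with $\zeta\in[3,9]$. Passing the test requires $\delta+3+(12-\zeta)/3\le5$, that is, $\zeta\ge3\delta+6$. The total time spent in $g$ and $h$ is then at most $10-\zeta\le4-3\delta$. For either value of $r$, the run thus leaves $h$ with $x\le7-r\delta$. The exit value is $-4+(11-x)\ge r\delta$.

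The ideal runs give $z$ the rate $\delta+2$ in $w$, the rate $3$ in $t$, and the rate $1$ in $h$ and $h'$. They attain equality throughout, and they satisfy the guard $x<11$ because $7-r\delta\le10$.

In both classes the ideal runs keep all variables in $[-20,20]$. For item 3, each of $w,t,h,h'$ is entered with some variable strictly below the value that its outgoing guard requires.

In the inverter, $x$ grows by $2-\delta$. The least possible increase of $y$ is $\kappa(2-\delta)$, which gives the value $-\kappa\delta$. ∎

### 4.3 The Reduction

A multiplier can overshoot, but a run that passes its test cannot undershoot. We let both players carry a value and make both of them want it small. Spoiler must keep his value at most $1$, and Duplicator survives a goal only if hers is below $1$. Together these two inequalities test equality with $1$.

Fix a scaling game. By taking two copies of it, we may assume that each node has a side, $x$ or $y$, which changes exactly along the edges that leave $r$-nodes. We may also assume that $n_0$ has side $x$. We first define an automaton $K$ with three parts.

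- **Start.** A location $\iota$ has an edge, with guard $0<x\le1$, to a rest location $m$ of side $x$.
- **Audit.** An inverter leads from $m$ to a rest location $c_y$. An $A$-multiplier and a $B$-multiplier lead from $c_y$ to a rest location $c_x$, and two more lead back. Each of $c_x,c_y$ has an edge to a sink, guarded by the value being $-1$.
- **Game.** Each node of the game becomes a rest location of its side, and there is an edge $m\to n_0$. An existential node has an edge to each successor. A universal node $n$ with successors $n_1,n_2$ has an edge to a new rest location $\hat n$ of the same side, which has edges to $n_1$ and $n_2$. An $r$-node is joined to its successor by an $r$-multiplier. A goal has an edge to a sink. Edges outside the multipliers are unguarded.

The automaton $\mathcal A$ consists of three copies $K^S,K^D,K^\top$ of $K$. Every copy of a location $\ell$ has observation $\ell$.

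The copy $K^S$ is exact. In $K^\top$, every invariant is the origin, guards are dropped, and every edge resets all variables to $0$. The copy $K^D$ is exact except for three changes in its game part.

- **(D1)** The edge leaving a goal is guarded by the value being less than $1$.
- **(D2)** Each $\hat n^D$ is replaced by two rest locations $\hat n^1,\hat n^2$ of the same side, with observation $\hat n$, both entered from $n^D$. Location $\hat n^i$ has an edge to $n_i^D$ and an edge to $n_{3-i}^\top$.
- **(D3)** Each multiplier gets two *escape* locations $g^E,t^E$, with observations $g,t$ and with the origin as invariant. The edge into $g^D$ gets a twin into $g^E$, with the same source and guard. The only edges leaving the escape locations are the unguarded edges $g^E\to t^E$ and $g^E\to h^\top$.

All edges into escape locations or into $K^\top$ reset every variable to $0$. Every edge of $\mathcal A$ projects to an edge of $K$. Hence a state of $K^\top$ simulates every state with the same observation.

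Let $s_0$ and $t_0$ be the states at $\iota^S$ and $\iota^D$ in which all variables are $0$.

**Lemma 4.3.** *We have $s_0\preceq t_0$ iff the scaling game is not winnable.*

*Proof.* **Suppose the game is winnable.** We first describe how Spoiler plays an $r$-multiplier from $(n^S[\delta],n^D[d])$ when $|r\delta|\le1$. He follows the ideal run to $g$. If Duplicator is then at $g^E$, or in a state of $g^D$ that fails the test, he completes the test branch and she gets stuck. Otherwise he follows the exit branch and obtains the value $r\delta$. By Lemma 4.2(1), she either gets stuck or obtains a value at least $rd$.

Next we claim that Spoiler wins from $(n^S[\theta],n^D[d])$ whenever $(n,\theta)\in\mathrm{Win}$ and $d\ge\theta$. We argue by induction on the derivation of $(n,\theta)\in\mathrm{Win}$.

- At a goal, $\theta=d=1$. Spoiler moves to the sink, and (D1) blocks Duplicator.
- At an existential node, he moves to the successor used in the derivation.
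- At a universal node, he moves to $\hat n^S$. If she answers with $\hat n^i$, he moves to $n_i^S$, and she must move to $n_i^D$.
- At an $r$-node we have $r\theta\le1$. He plays the multiplier as above, and she can only continue with a value at least $rd\ge r\theta$.

Now let $(n_0,\theta)\in\mathrm{Win}$. From $s_0$, Spoiler delays until $x=\theta$ and jumps to $m^S[\theta]$. If Duplicator can follow, she reaches $m^D[d]$ for some $d\in(0,1]$. If $d\ge\theta$, he enters the game part and wins by the claim.

If $d<\theta$, he enters the audit part and obtains the value $-\kappa\theta$. Her value is at least $-\kappa d$, so it is strictly larger than his. Since $\kappa\in\{1,A^{-1}\}$, we have $\kappa\theta=A^{-i}B^{-j}$ for some $i,j\in\mathbb N$. He plays $i$ multipliers for $A$ and $j$ for $B$. His value stays in $[-1,0)$ and ends at $-1$, while hers stays strictly larger. He then takes the edge to the sink, and she cannot follow.

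**Suppose the game is not winnable.** In the start and audit parts, Duplicator copies Spoiler's moves exactly. In the game part she maintains the following invariant at the nodes of the game:

> The position is $(n^S[\delta],n^D[d])$ with $0<d\le\delta$ and $(n,d)\notin\mathrm{Win}$.

The invariant holds on entering $n_0$, where $d=\delta$. She answers delays by zero delays unless stated otherwise.

- At a goal, $d\ne1$, so $d<1$. She can follow to the sink, where only delays remain.
- At an existential node, she follows Spoiler, and the invariant is preserved.
- At a universal node, she chooses $\hat n^i$ with $(n_i,d)\notin\mathrm{Win}$. If Spoiler continues to $n_i$, the invariant is preserved. Otherwise she enters $K^\top$ and wins.
- At an $r$-node, she follows the ideal run for $d$. In each of $w,t,h,h'$ she makes the ideal delay in answer to Spoiler's first delay there. By Lemma 4.2(3), he cannot leave before she has done so.

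In the last case she makes one decision, at the moment Spoiler jumps into $g^S$.

If his new state fails the test, she jumps to $g^E$. She then answers a move to $t^S$ by moving to $t^E$, after which he can only delay. She answers a move to $h^S$ by entering $K^\top$. Either way she wins.

If his new state passes the test, she stays on the ideal run and follows whichever branch he takes. On the test branch she can follow him to the sink. If he completes the exit branch with value $\delta'$, Lemma 4.2(1) gives $1\ge\delta'\ge r\delta\ge rd>0$. She can therefore exit with value $rd$. Since $(n',rd)\notin\mathrm{Win}$, the invariant is restored.

Thus Duplicator can always answer. ∎

### 4.4 Making Locations Observable

The automaton $\mathcal A$ hides which copy a state belongs to. We now move this information into the variables.

**Lemma 4.4.** *From $\mathcal A$ one can compute a transparent automaton $\mathcal A'$ of the same class, and two integer states $s_0',t_0'$ at one location, such that $s_0'\preceq t_0'$ iff $s_0\preceq t_0$.*

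*Proof.* First strengthen the guards and reset intervals of $\mathcal A$ so that they enforce the invariants at both ends of each edge. This does not change the transitions.

Give each location $\ell$ an offset $\omega(\ell)$ in the $(x,y)$-plane, equal to $200$ times the following vector:

| location | vector |
|---|---|
| in $K^S$ | $(0,0)$ |
| in $K^D$, other than $\hat n^2$ and escape locations | $(2,-2)$ |
| $\hat n^2$ of side $x$ | $(2,-1)$ |
| $\hat n^2$ of side $y$ | $(3,-2)$ |
| in $K^\top$ | $(4,-4)$ |
| escape location | $(6,-6)$ |

The offsets at the two ends of an edge agree on every variable that the edge does not reset.

The automaton $\mathcal A'$ has the locations of $K$, all with one sufficiently large closed box as invariant. Each edge $\ell\to\ell'$ of $\mathcal A$ gives an edge $\mathrm{obs}(\ell)\to\mathrm{obs}(\ell')$. Its guard is translated by $\omega(\ell)$ and its reset intervals by $\omega(\ell')$. Put $\varphi(\ell,p)=(\mathrm{obs}(\ell),p+\omega(\ell))$.

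Consider two distinct locations with the same observation. Their offsets differ by $200(i,j)$, where $(i,j)\neq(0,0)$ and $ij\le0$. A displacement between their images therefore either has a negative coordinate, or has one of $\Delta x,\Delta y$ at least $160$ and the other at most $40$. No delay, including the zero delay, has such a displacement. Hence $\varphi$ is injective, and the jumps from $\varphi(s)$ are exactly the images of the jumps from $s$.

The only additional transitions from $\varphi(\ell,p)$ are delays that leave the image of $\mathrm{Inv}(\ell)$. Since variables never decrease during delays, that rectangle cannot be re-entered, and no other image can be reached. These delays therefore end in *inert* states, meaning states from which no jump is ever possible.

An inert state is simulated by every state at its location, so the additional delays do not help Spoiler. An inert state simulates only inert states. So whenever an additional delay is a winning answer for Duplicator, the zero delay is one as well. It follows that $s\preceq t$ iff $\varphi(s)\preceq\varphi(t)$. Take $s_0'=\varphi(s_0)$ and $t_0'=\varphi(t_0)$. ∎

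It remains to express this comparison as an instance of Problem 3.1. Add to $\mathcal A'$ a fresh rest location $b$ of side $x$, with no incoming edges. Give it an unguarded edge that resets all variables so as to reach $t_0'$. Give it a second edge, with guard $x=1$, that resets them so as to reach $s_0'$. Let $I=\{b[0]\}$ and $s=b[1]$.

The only reachable state at $b$ is $b[0]$. We always have $b[0]\preceq s$, while $s\preceq b[0]$ holds iff $s_0'\preceq t_0'$. So the block of $s$ is reachable iff its principal is reachable, iff $s$ and $b[0]$ are simulation equivalent, iff $s_0'\preceq t_0'$. Lemmas 4.1, 4.3 and 4.4 now give our main result.

**Theorem 4.5 (Undecidability).** *Both questions of Problem 3.1 are undecidable for transparent rectangular automata with bounded invariants and possibly strict guards, in each of the following classes:*

1. *dimension two, with flow $[1,2]^2$ in every location and interval resets;*
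2. *dimension three, with flow $\{1\}\times\{1\}\times[1,3]$ in every location and constant resets only.*

*In both classes, the simulation preorder and simulation equivalence between two given integer states are undecidable as well.*

Negative values play no essential role, since all variables can be translated by a common integer.

## 5 A Class with Computable Reachable Simulations

Call a 2D automaton *tame* if every edge that resets exactly one variable either resets it to a constant or enters a location whose flow is a single point. Automata with constant resets are tame. Flows may depend on the location.

Fix a positive integer $D$ divisible by all rate bounds. At a location $\ell$ with flow $[a_1,b_1]\times[a_2,b_2]$, put
$$u=x/a_1-y/b_2,\qquad v=y/a_2-x/b_1 .$$
A *$D$-zone* at $\ell$ is a set of states at $\ell$ defined by finitely many constraints $f<c$ or $f\le c$, where
$$f\in\{x/a_1,\ -x/b_1,\ y/a_2,\ -y/b_2,\ u,\ v\},\qquad c\in\tfrac1D\mathbb Z .$$
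The $D$-zones at $\ell$ are closed under intersection and include the integer rectangles inside $\mathrm{Inv}(\ell)$. There are finitely many of them, because invariants are bounded.

**Lemma 5.1.** *In a tame automaton, $\mathsf{pre}(Z)$ is a finite union of $D$-zones for every $D$-zone $Z$.*

**Theorem 5.2 (Tame Automata).** *For a tame 2D rectangular automaton with positive rates and bounded invariants, $P_{\rm sim}$ is finite. The reachable blocks, and the reachable principals in both senses, can be computed as finite unions of rational polygons at each location.*

Both statements are proved in Appendix A. Here a polygon may be degenerate, and its defining inequalities may be strict. By Theorem 3.2, the exemption for single-point flows cannot be extended to any other flow.

## 6 Conclusion and Future Work

For rectangular automata with positive rates and bounded invariants, the solvability of the reachable simulation problem depends on the resets as well as on the dimension. Two variables with constant resets give a finite partition whose reachable part is computable. Adding either interval resets or a third variable makes the problem undecidable, although reachability remains decidable.

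We leave the following questions open.

- Is $\forall\mathrm{CTL}^*$ model checking decidable for 2D automata with interval resets? Theorem 3.2 invalidates the argument through finite quotients, but it does not refute the conclusion.
- Does Theorem 4.5 hold when all guards are closed? The automata of Theorem 3.2 have closed guards, whereas (D1) relies on strictness.
- Is it decidable whether a given 2D automaton has finitely many reachable blocks?

## A Proofs

**Proof of Lemma 5.1.** Let $Z$ be a nonempty $D$-zone. We treat jumps and delays separately.

*Jumps.* Fix an edge into the location of $Z$, and let $W$ be the intersection of its guard with its source invariant. If the edge resets nothing, the two flows agree, and the predecessors are the points of $W\cap Z$. If it resets both variables, the predecessors form $W$ or $\varnothing$.

Otherwise, by symmetry, it resets only $y$, to an interval $J$. The predecessors are the points of $W$ whose $x$-coordinate lies in the projection of $Z\cap\{y\in J\}$. There are two cases.

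- If $J=\{k\}$, substitute $y=k$ in the constraints of $Z$.
- If the target flow is a single point, all constraints are bounds or difference constraints in $x/a_1$ and $y/a_2$. Eliminate $y/a_2$ by adding pairs of constraints.

In both cases the projection is defined by upper bounds on $x/a_1$ and $-x/b_1$ with constants in $\frac1D\mathbb Z$. The rates of $x$ are the same at the source, so the predecessors form a $D$-zone.

*Delays.* Write $p\sqsubseteq q$ if $q-p$ is a nonnegative multiple of a point of the flow. This holds iff none of $x,y,u,v$ decreases from $p$ to $q$. For a subset $S$ of the invariant, let ${\downarrow}S$ be the set of its delay predecessors.

Write $Z=R\cap C$, where $C$ is given by the constraints on $u$ and $v$. The rectangle $R$ incorporates the invariant and is given by
$$x/a_1\lhd c_1,\qquad -x/b_1\lhd c_2,\qquad y/a_2\lhd c_3,\qquad -y/b_2\lhd c_4 .$$
Each $\lhd$ stands for $<$ or $\le$. Since $R$ is nonempty, a point $(x,y)$ can be in $R$ after time $t\ge0$ iff
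$$x/a_1+t\lhd c_1,\qquad -x/b_1-t\lhd c_2,\qquad y/a_2+t\lhd c_3,\qquad -y/b_2-t\lhd c_4 .$$
Eliminating $t$ gives
$$x/a_1\lhd c_1,\qquad y/a_2\lhd c_3,\qquad u\lhd c_1+c_4,\qquad v\lhd c_2+c_3,$$
where a sum is strict iff one of its summands is.

It also gives two further constraints, each combining the two bounds on a single variable. These are redundant, because an increasing variable that satisfies the upper bound of a nonempty interval lies in that interval at some time $t\ge0$. Thus ${\downarrow}R$ is a $D$-zone.

It remains to prove ${\downarrow}Z={\downarrow}R\cap C$. The inclusion from left to right holds because $u$ and $v$ never decrease. Conversely, let $p\in C$ and $p\sqsubseteq q\in R$. If the flow is a single point, then $u$ and $v$ are constant during delays, so $q\in Z$.

Otherwise $(u,v)$ is a coordinate system, and $x$ and $y$ are positive combinations of $u$ and $v$. So $\sqsubseteq$ is the componentwise order in these coordinates. Note that $R$ contains every point that lies $\sqsubseteq$-between two of its points.

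Pick $z\in Z$, and let $w$ be the componentwise maximum of $p$ and $z$ in these coordinates. Then $w\in C$, so it suffices to find a point of $R$ between $p$ and $w$. If $p\sqsubseteq z$, take $z$. Otherwise we may assume by symmetry that $u(z)<u(p)\le u(q)$. The segment from $z$ to $q$ then contains a point $r\in R$ with $u(r)=u(p)=u(w)$. The points $r,p,w$ are pairwise comparable, which leaves three cases.

- If $r\sqsubseteq p$, then $r\sqsubseteq p\sqsubseteq q$, so $p\in R$.
- If $w\sqsubseteq r$, then $z\sqsubseteq w\sqsubseteq r$, so $w\in R$.
- Otherwise $p\sqsubseteq r\sqsubseteq w$.

Each case gives the required point. ∎

**Proof of Theorem 5.2.** Let $\mathcal L$ be the closure of the observation classes under $\cap$ and $\mathsf{pre}$. By Lemma 5.1, its members are unions of $D$-zones, so $\mathcal L$ is finite. It can be computed by linear arithmetic.

For a state $s$, let $L(s)$ be the least member of $\mathcal L$ that contains $s$. Members of $\mathcal L$ are upward closed, so $R_{\rm sim}(s)\subseteq L(s)$. Conversely, if $t\in L(s)$ and $s\to s'$, then $t\in L(s)\subseteq\mathsf{pre}(L(s'))$. Hence $\{(s,t)\mid t\in L(s)\}$ is a simulation, and $R_{\rm sim}(s)=L(s)$. There are therefore finitely many principals and blocks, and each is a computable finite union of rational polygons.

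It remains to decide whether such a union $T$ meets $\mathsf{post}^*(I)$. A block need not be a union of zones, so Lemma 5.1 does not apply to it directly.

Let $T'$ be the set of states that reach $T$ by a run without resets. Along such a run the flow is fixed and neither variable decreases. Partition the plane into *cells*, which are products of integer points and open unit intervals. The run visits a bounded number of cells, each in one contiguous stretch.

Every guard and invariant has a constant truth value on a cell. So each stretch can be replaced by one delay followed by jumps along a simple path of locations. This bounds the length of the runs that must be considered. Hence $T'$ is a computable finite union of rational polygons.

Let $T''$ be the set of states with a jump into $T'$ that resets at least one variable. Such a jump retains at most one coordinate, so $T''$ is a finite union of rectangles with rational endpoints. These rectangles are $D'$-zones for a suitable multiple $D'$ of $D$. By Lemma 5.1 applied to $D'$, the backward iteration from $T''$ stabilizes after finitely many steps.

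Thus $\mathsf{pre}^*(T)=T'\cup\mathsf{pre}^*(T'')$ is computable, and $T$ is reachable iff this set meets $I$. Applying the test to every block and every principal completes the proof. ∎
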